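# The detection exponent of covariate significance tests given a functional covariate with an unknown fractal-type law

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based tests for the significance of a covariate $W$ given $X$ detect local alternatives of size $n^{-1/2}$ when $X$ is a vector and the model is smooth enough, or when $X$ is Hilbert space-valued and independent of $W$. We study a Hilbert space-valued $X$ that may depend on $W$. Its law is unknown, with bounded support and small ball probabilities of order $h^d$. Suppose that the regressions of $Y$ and $W$ on $X$ have Fréchet–Hölder smoothness $p,q\ge1$. Put $s=\min(p,2)+\min(q,2)$ and let $d>2s$. For scalar $Y$ and $W$ with bounded conditional fourth moments, we prove that the minimax rate for detecting an everywhere positive conditional covariance is $n^{-4/(d+8-2s)+o(1)}$. Under analogous conditions, the same exponent is critical for omnibus tests against Pitman alternatives. For $s>2$, this rate is polynomially slower than the one attainable when the law of $X$ is known. The proof also shows that the recently found Euclidean exponent for variance estimation does not extend to intrinsic dimension.

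## 1. Introduction

A basic step in nonparametric regression is to decide whether some covariates can be dropped. Given a response $Y$ and covariates $Z=(X,W)$ with values in separable Hilbert spaces, this amounts to testing
$$\mathcal H_0:\ \mathbb E[Y|Z]=m(X)\ \text{a.s.},\qquad\text{where } m(X)=\mathbb E[Y|X]. \tag{1.1}$$
A function of $X$ that varies too fast to be learned from the sample can imitate an effect of $W$ (see Shah and Peters, 2020). The smallest detectable effect therefore depends on the smoothness of the model and on the geometry of $X$.

Diz-Castro, Febrero-Bande and González-Manteiga (2025) construct a kernel-based test of (1.1) with power against alternatives of size $n^{-1/2}$. They cover $X\in\mathbb R^d$ for every $d$ by means of higher order kernels, which require both $m$ and the density of $X$ to be smooth. For a Hilbert space-valued $X$, their Section 5.2 points to two obstacles: no density is available, and small ball probabilities are usually too small to make the bias negligible. They treat this case only when $X$ and $W$ are independent. We ask what rate is possible without independence when the small ball probabilities have order $h^d$, as for the fractal-type processes of Ferraty, Mas and Vieu (2007).

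The closest results concern Euclidean designs. Robins et al. (2008, 2009) studied minimax rates for conditional covariances and variances. They observed that a random design contains unusually close pairs of points, which can yield faster rates than a grid (for the latter, see Cai, Levine and Wang, 2009). The extent of this gain for differentiable regressions and an unknown rough density was settled only recently. Dobriban et al. (2026) and Aronow and Lopatto (2026) correct each close pair by a local polynomial, and the second paper proves that the resulting exponent is optimal for estimating a constant variance.

Our main contribution is the exact exponent for an unknown law in a Hilbert space. With $s$ as in the abstract and $d>2s$, it equals
$$\gamma=\frac{4}{d+8-2s}. \tag{1.2}$$
The orders of smoothness used by Diz-Castro et al. correspond to $s=3$, so that $\gamma=4/(d+2)$ for $d>6$. The following table compares root mean square exponents for estimating a constant variance when $1<p\le2$ and $d>4p$.

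| Design | Exponent | Source |
|---|---|---|
| Hilbert space, known law | at least $4p/(d+4p)$ | Proposition 1 |
| $[0,1]^d$, unknown density bounded above and below | $2(p+1)/(d+4)$ | Aronow and Lopatto (2026) |
| Hilbert space, unknown law | $4/(d+8-4p)$ | Corollary 2 |
| Grid in $[0,1]^d$ | $2p/d$ | Cai et al. (2009) |

The first three exponents are strictly decreasing. At $p=2$ the last two coincide, so that close pairs bring no polynomial gain.

Our lower bound shares three ideas with that of Aronow and Lopatto (2026). The design density is coupled with the regression function, the difficulty of a coupling is measured by a representation cost, and the prior is reweighted to cancel a normalizing constant. Their construction works on cells that contain few observations. To reach (1.2) we need coefficients that are shared by polynomially many observations and react only to the few that have a close neighbor. We also prescribe their posterior law exactly, rather than its moments, which allows us to chain arbitrarily many scales.

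Section 2 introduces the test statistic and Section 3 states the main results. Section 4 treats a known law and variance estimation, and Section 5 concludes. All proofs are in the supplementary material.

## 2. Theoretical background

### 2.1. Smoothness

Let $\mathcal X$ be an infinite-dimensional separable Hilbert space with closed unit ball $\mathbb B$. Let $p\ge1$ and let $a:\mathcal X\to\mathbb R$ be $\lfloor p\rfloor$ times continuously Fréchet differentiable. We denote by $\|a\|_{C^p}$ the smallest number that bounds, on $\mathbb B$, the operator norms of the derivatives of orders $0,\dots,\lfloor p\rfloor$ and, for noninteger $p$, the $(p-\lfloor p\rfloor)$-Hölder constant of the last one. With $\bar p=\min(p,2)$,
$$\|\nabla a(x)-\nabla a(x')\|\le2\|a\|_{C^p}\|x-x'\|^{\bar p-1},\qquad x,x'\in\mathbb B. \tag{2.1}$$
Throughout, $p,q\ge1$, $s=\bar p+\bar q$ and $\gamma$ is given by (1.2). We will use the identity
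$$\gamma d=4-2\gamma(4-s). \tag{2.2}$$

### 2.2. A projected pair statistic

In infinite dimension a gradient cannot be fitted from a few neighbors. We instead remove its effect from all close pairs at once.

Let $\mathcal S\subset\mathcal X$ be compact. Choose $x_1,x_2,\ldots\in\mathcal S$, each as far as possible from the preceding ones (Gonzalez, 1985). For an integer $D\ge1$ put $K=\lfloor\log_2D\rfloor$. Let $\pi_Kx$ be the point nearest to $x$ among the first $2^K$. For $l<K$, let $\pi_lx$ be the point nearest to $\pi_{l+1}x$ among the first $2^l$. Ties are broken by index. Define the positive definite kernel
$$\Gamma_D\big((x,u),(x',u')\big)=\langle u,u'\rangle\sum_{l=0}^K\frac{\mathbf 1\{\pi_lx=\pi_lx'\}}{(K-l+1)^2}.$$

Consider an i.i.d. sample $\{(X_i,W_i,Y_i)\}_{i=1}^n$ with scalar $W$ and $Y$, and let $r=n^{-(2-2\gamma)/d}$. Using the $X_i$ only, select a maximal collection of disjoint pairs $(i_t,j_t)$, $t\le N$, with $\|X_{i_t}-X_{j_t}\|\le r$. Take $\mathcal S=\{X_{j_t}\}_{t\le N}$ and $D=\lfloor N/2\rfloor$. Let $H$ be the orthogonal projection onto $D$ leading eigenvectors of the matrix of $\Gamma_D$ at the points $(X_{j_t},X_{i_t}-X_{j_t})$. With $\Delta Y=(Y_{i_t}-Y_{j_t})_{t\le N}$ and $\Delta W$ defined likewise, put
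$$\hat\theta_n=\frac{\Delta Y^\top(I-H)\Delta W}{2\operatorname{tr}(I-H)},$$
and $\hat\theta_n=0$ if $D=0$.

## 3. The detection boundary

### 3.1. Assumptions

For scalar $Y$ and $W$, write $\mu(X)=\mathbb E[W|X]$ and $\theta(X)=\operatorname{Cov}(Y,W|X)$. For a fixed constant $L$, we consider the following conditions.

**(T1)** The support of $X$ lies in $\mathbb B$, and $L^{-1}h^d\le\mathbb P(\|X-x\|\le h)\le Lh^d$ for every $x$ in it and every $0<h\le1$.

**(T2)** $\|m\|_{C^p}\le L$ and $\|\mu\|_{C^q}\le L$.

**(T3)** $\mathbb E[Y^4+W^4|X]\le L$ a.s.

The dimension $d$ need not be an integer. Tests may depend on $d,p,q$ and $L$, but not on the law of $X$.

### 3.2. The minimax exponent

Fix $\alpha\in(0,1/2)$. Let $\delta_n^*$ be the infimum of those $\delta$ for which some test of $\mathcal H_0$ against "$\theta(X)\ge\delta$ a.s." has both error probabilities at most $\alpha$, uniformly under (T1)–(T3).

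**Theorem 1.** *Let $d\ge2s$. There is $C=C(d,p,q,L)$ such that, under (T1)–(T3),*
$$\mathbb E(\hat\theta_n-\bar\theta_n)^2\le Cn^{-2\gamma},$$
*where $\bar\theta_n$ is a convex combination of $\theta(X_1),\dots,\theta(X_n)$ with weights depending on the $X_i$. Consequently, $\delta_n^*\le2(C/\alpha)^{1/2}n^{-\gamma}$.*

**Theorem 2.** *Let $d>2s$ and $\gamma'>\gamma$, and let $L$ exceed a constant depending only on $d$. For all large $n$ there are two priors on laws satisfying (T1)–(T3) with the following properties. The first is concentrated on $\mathcal H_0$, and the second on laws for which $\theta(X)$ is a constant not smaller than $n^{-\gamma'}$. The total variation distance between the two induced laws of the sample tends to zero. Moreover:*

1. *All the laws of $X$ have density $1+O(1/\log n)$ with respect to a single law, which depends on $n$.*
2. *The function $m$ is a quadratic form if $p\ge2$, and so is $\mu$ if $q\ge2$.*

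*If $p,q\le2$, everything except (2) also holds with $\mathcal X$ replaced by a Euclidean space of dimension at most $(\log n)^C$, where $C=C(d,p,q,\gamma')$.*

**Corollary 1.** *If $d>2s$ and $L$ is as in Theorem 2, then $\delta_n^*=n^{-\gamma+o(1)}$.*

The following informal count explains the exponent. There are about $N=n^2r^d$ pairs at distance $r$, and these pairs are about $N^{-1/d}$ apart. If the directions within pairs are new at every scale, the gradient of $m$ along them can be chosen freely for each pair, with size $N^{-(\bar p-1)/d}$. The same holds for $\mu$. This allows a spurious covariance of size $r^2N^{-(s-2)/d}$, and balancing it with $N^{-1/2}$ gives (1.2). The difficulty in Theorem 2 is that $m$ and $\mu$ must be chosen before the sample is drawn, and the remaining observations must not reveal their gradients.

**Remark 1.** The proof of Theorem 1 uses the small ball condition only through the absence of atoms and a bound on packing numbers. That bound persists when $d$ is increased. Thus, for $d<2s$, the statistic tuned for dimension $2s$ attains the rate $n^{-1/2}$.

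### 3.3. Local alternative analysis

The laws in Theorem 2 change with $n$, whereas Diz-Castro et al. (2025) fix the model and consider
$$\mathcal H_{1n}:\quad Y=m(X)+\delta_n\tilde g(Z)+\mathcal E. \tag{3.1}$$
Here the law of $(Z,\mathcal E)$ is fixed, $\mathbb E[\mathcal E|Z]=0$, $\mathbb E[\tilde g(Z)|X]=0$ and $0<\mathbb E\|\tilde g(Z)\|^2<\infty$. The exponent $\gamma$ is also critical in this framework.

Allow $Y$ and $W$ to be Hilbert space-valued. Let $c$ be a continuous characteristic kernel bounded by one, and put $b(x,z')=\mathbb E[c(Z,z')|X=x]$. Conditions (T2) and (T3) are replaced by the following one.

**(T4)** $\|\langle m,y\rangle\|_{C^p}\le L$ for all unit vectors $y$, $\|b(\cdot,z')\|_{C^q}\le L$ for all $z'$, and $\mathbb E[\|Y\|^4|X]\le L$ a.s.

**Theorem 3.** *Let $d>2s$.*

1. *There are tests that have level at most $\alpha$ for every $n$ and every null law satisfying (T1) and (T4), and whose power tends to one along every sequence (3.1) that satisfies these conditions and $n^\gamma\delta_n\to\infty$.*
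2. *Let $Y$ and $W$ be scalar, let $c$ be a Gaussian kernel, and let $L$ exceed a constant depending on $d$, $q$ and $c$. Let $\gamma'>\gamma$. Suppose that tests $\phi_n$ satisfy $\limsup_n\mathbb E\phi_n\le\alpha$ for each fixed null law satisfying (T1) and (T4). Then $\liminf_n\mathbb E\phi_n\le\alpha$ along some sequence (3.1) that satisfies these conditions, with $\delta_n=n^{-\gamma'}$ and $\tilde g(Z)=W-\mu(X)$.*

## 4. Extensions

### 4.1. Known law of $X$

The kernel $\Gamma_D$ can also be combined with the second order U-statistic of Robins et al. (2008).

**Proposition 1.** *Let $d\ge2s$. If the law of $X$ is known, then $\mathbb E\theta(X)$ can be estimated with root mean square error at most $Cn^{-2s/(d+2s)}$, uniformly under (T1)–(T3).*

The difference $2s/(d+2s)-\gamma$ has the sign of $(s-2)(d-2s)$. Not knowing the law therefore costs a power of $n$ whenever $s>2$ and $d>2s$. By Theorem 2-(1), knowing the support exactly and the probabilities up to a factor $1+O(1/\log n)$ recovers none of this power.

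### 4.2. Variance estimation

**Corollary 2.** *Let $d>4\bar p$ and let $L$ be as in Theorem 2. Assume (T1), $\|m\|_{C^p}\le L$, $\mathbb E[Y^4|X]\le L$, and that $\operatorname{Var}(Y|X)$ is constant. The minimax root mean square error for this constant is $n^{-4/(d+8-4\bar p)+o(1)}$.*

## 5. Conclusions and further research

For a functional covariate with an unknown law of small ball dimension $d>2s$, the best exponent of a significance test is (1.2). We have not determined the factor $n^{o(1)}$ in Corollary 1. Our critical values are conservative and depend on the model constants, so a resampling calibration would be needed in practice. It would also be interesting to know how the exponent changes when the law of $X$ is known up to a relative error that is a power of $n$.

# Supplementary material

Constants $C$ and $c_0>0$ may change from line to line. They never depend on $n$ or on the law of the data.

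## S1. Proofs of the upper bounds

The first $k+1$ points chosen in Section 2.2 are separated by the covering radius of the first $k$. Under (T1), disjoint balls around them show that
$$\sup_{x\in\mathcal S}\min_{i\le k}\|x-x_i\|\le Ck^{-1/d} \tag{S.1}$$
for every compact subset $\mathcal S$ of the support. The same packing argument shows that the support is compact.

**Lemma 1.** *Assume (T1) with $d\ge4$, and let $\mathcal S$ be a compact subset of the support. Let $\lambda$ be a probability measure on $\mathcal S\times\{\|u\|\le r\}$, and let $V$ be spanned by $D$ leading eigenfunctions of $\Gamma_D$ in $L^2(\lambda)$. If $\|a\|_{C^p}\le L$, then $(x,u)\mapsto\langle\nabla a(x),u\rangle$ is within $CrD^{-(\bar p-1)/d}$ of $V$.*

*Proof.* By (2.1) and (S.1), we may replace $\nabla a(x)$ by $\nabla a(\pi_Kx)$. This equals $\sum_{l\le K}\Delta_l(\pi_lx)$, where $\Delta_0=\nabla a(x_1)$ and $\Delta_l(\pi_lx)=\nabla a(\pi_lx)-\nabla a(\pi_{l-1}x)$. We have $\|\Delta_l\|\le C2^{-l(\bar p-1)/d}$.

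Consider the direct sum of copies of $\mathcal X$ indexed by $(l,i)$, with $l\le K$ and $i\le2^l$. The kernel $\Gamma_D$ has the feature map
$$\Phi_{l,i}(x,u)=(K-l+1)^{-1}\mathbf 1\{\pi_lx\text{ has index }i\}\,u.$$
Our function equals $\langle\beta,\Phi(x,u)\rangle$ with $\beta_{l,i}=(K-l+1)\Delta_l(x_i)$. Since $2(\bar p-1)/d\le1/2$,
$$\|\beta\|^2\le C\sum_{l\le K}(K-l+1)^22^{l(1-2(\bar p-1)/d)}\le CD^{1-2(\bar p-1)/d}.$$
The operator $\beta\mapsto\langle\beta,\Phi\rangle\in L^2(\lambda)$ has squared Hilbert–Schmidt norm at most $2r^2$. Its $(D+1)$th singular value is thus at most $r\sqrt{2/D}$. The distance to $V$ is at most this value times $\|\beta\|$. ∎

**Lemma 2.** *Assume (T1) with $d\ge2s$, and let $\mathbb P(X\in E)=a>0$. With probability at least $1-Ca^{-2}n^{-2\gamma}$, at least $c_0a^2n^{2\gamma}$ of the paired points lie in $E$.*

*Proof.* By (S.1) and the absence of atoms, the support splits into at most $Cr^{-d}$ sets of diameter at most $r$ and probability at most $r^d\le1/n$. Let $a_1,a_2,\dots$ be the probabilities of their intersections with $E$. The expected number of intersections holding two or more sample points is at least
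$$c_0n^2\sum_ia_i^2\ge c_0n^2r^da^2=c_0a^2n^{2\gamma}.$$
Increasing functions of distinct multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983). The variance of this number is therefore at most its mean. By maximality of the pairing, each such intersection contains a paired point. Chebyshev's inequality concludes the proof. ∎

**Proof of Theorem 1.** Condition on the $X_i$. If $D=0$, put $\bar\theta_n=\theta(X_1)$. Otherwise put
$$\bar\theta_n=\frac{\sum_t(1-H_{tt})\big(\theta(X_{i_t})+\theta(X_{j_t})\big)}{2\operatorname{tr}(I-H)}. \tag{S.2}$$
The conditional mean of $\hat\theta_n-\bar\theta_n$ is then $\Delta m^\top(I-H)\Delta\mu/(2\operatorname{tr}(I-H))$. By (2.1),
$$(\Delta m)_t=\langle\nabla m(X_{j_t}),X_{i_t}-X_{j_t}\rangle+O(r^{\bar p}).$$
Since $r\le N^{-1/d}$, Lemma 1 for the empirical measure of the pairs gives $N^{-1/2}\|(I-H)\Delta m\|\le CrN^{-(\bar p-1)/d}$. The same argument applies to $\mu$, so the conditional bias is at most $Cr^2N^{-(s-2)/d}$ in absolute value.

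The errors of different pairs are conditionally independent and have bounded fourth moments. In the numerator of $\hat\theta_n$, the terms linear in the errors have variance at most $CN$. The bilinear term has variance at most $C\|I-H\|_F^2\le CN$, where $\|\cdot\|_F$ is the Frobenius norm. Hence the conditional variance of $\hat\theta_n$ is at most $C/N$.

By (2.2), the conditional mean square error is at most $Cn^{-2\gamma}$ when $N\ge c_0n^{2\gamma}$. It is always at most $C$, and $\mathbb P(N<c_0n^{2\gamma})\le Cn^{-2\gamma}$ by Lemma 2. This proves the first claim. Since $\theta(X)=0$ under $\mathcal H_0$, the second follows by rejecting when $\hat\theta_n>(C/\alpha)^{1/2}n^{-\gamma}$. ∎

**Proof of Theorem 3-(1).** Enumerate by $l\ge1$ all triples $(y,\varphi,\tau)$ of the following kind. The vector $y$ belongs to a fixed orthonormal basis, $\varphi$ is a rational linear combination of functions $c(\cdot,z')$ with $z'$ in a fixed countable dense set, and $\tau\in\{1/2,1/3,\dots\}$.

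Compute $\hat\theta_{n,l}$ from $\langle Y,y\rangle$ and $\varphi(Z)$, with $D=\lfloor\tau N\rfloor$. The preceding proof gives $\mathbb E(\hat\theta_{n,l}-\bar\theta_{n,l})^2\le C_ln^{-2\gamma}$ uniformly under (T1) and (T4). Reject if $\hat\theta_{n,l}>(2^lC_l/\alpha)^{1/2}n^{-\gamma}$ for some $l$. This test has level at most $\alpha$. For the power, it suffices to find one $l$ for which $\bar\theta_{n,l}/\delta_n$ exceeds a positive constant with probability tending to one.

Choose $y$ with $g_y=\langle\tilde g,y\rangle\ne0$ in $L^2(\mathbb P_Z)$. The relevant conditional covariance is $\delta_n\kappa(X)$, where $\kappa(X)=\mathbb E[g_y\varphi|X]$. Since $c$ is characteristic, the functions $\varphi$ plus constants are dense in $L^2(\mathbb P_Z)$. Thus $\kappa$ can be made arbitrarily close in $L^1$ to $\mathbb E[g_y^2|X]$. Consequently there is $a>0$ such that, for each $a'>0$, some $\varphi$ gives $\mathbb P(\kappa\ge a)\ge a$ and $\mathbb E\kappa^-\le a'$.

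For a square integrable $w\ge0$, the sum $\sum_{i\ne j}w(X_i)\mathbf 1\{\|X_i-X_j\|\le r\}$ has mean at most $Ln^{2\gamma}\mathbb Ew(X)$ and variance $O(n^2r^d+n^3r^{2d})=O(n^{2\gamma})$. Apply this with $w=1$ and $w=\kappa^-$, and apply Lemma 2 to $\{\kappa\ge a\}$. With probability tending to one, $N\le2Ln^{2\gamma}$ and the numerator in (S.2) is at least
$$\delta_nn^{2\gamma}\big(c_0a^3-4La\tau-2La'\big).$$
Here we used $\operatorname{tr}H\le\tau N$. Taking $\tau$ and $a'$ small completes the proof. ∎

**Proof of Proposition 1.** Let $\mathcal S$ be the support, and apply Lemma 1 to the law of $(X,X-\pi_KX)$ with $r=CD^{-1/d}$. We have
$$a(x)=a(\pi_Kx)+\langle\nabla a(x),x-\pi_Kx\rangle+O(r^{\bar p}).$$
Adding to $V$ all functions of $\pi_Kx$ thus gives a subspace of $L^2(\mathbb P_X)$ of dimension at most $2D$. It is within $CD^{-\bar p/d}$ of $m$ and within $CD^{-\bar q/d}$ of $\mu$. Let $\Pi$ be its projection kernel, and use the estimator
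$$\frac1n\sum_iY_iW_i-\frac1{n(n-1)}\sum_{i\ne j}Y_i\Pi(X_i,X_j)W_j.$$
Its bias is $\langle m-\Pi m,\mu-\Pi\mu\rangle=O(D^{-s/d})$. By (T3), the Hoeffding decomposition and $\mathbb E\Pi(X_1,X_2)^2\le2D$, its variance is at most $C(1/n+D/n^2)$. Take $D=\lceil n^{2d/(d+2s)}\rceil$. ∎

## S2. Notation and technical lemmas for the lower bounds

From now on $d>2s$, so that $\gamma<1/2$, and $n$ is large. Fix an integer $J$ so large that $\epsilon=(1-2\gamma)/J$ satisfies $\gamma+3\epsilon<\gamma'$. Put $k_0=\lceil3/\epsilon\rceil$, $k=k_0^2$ and
$$T_j=\lceil(1+\epsilon+j\epsilon)\log_2n\rceil,\qquad S_j=\lceil(1+\epsilon-j\epsilon)\log_2n\rceil,\qquad 0\le j\le J.$$
Thus $0<S_J<\dots<S_0=T_0<\dots<T_J$. Constants may depend on $J$, except those with subscript $d$. A quantity is *polylogarithmic* if it is at most $(\log n)^C$.

Let $\Omega=\{0,1\}^{\mathbb N}$, with uniform law $\mathbb U$. We use three terms.

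- A *$t$-cell* is the set of words with prescribed first $t$ letters. The $t$-cell of $\omega$ is denoted by $[\omega]_t$.
- A *block of level $j$* is an $S_j$-cell.
- A *pattern of level $j$* is the indicator that a word has prescribed letters at fewer than $k$ prescribed positions in $\{1,\dots,T_j\}$.

The set $\mathcal G_j$ of patterns of level $j$ has polylogarithmic size. In an index $(Q,g)$, the block $Q$ and the pattern $g$ always have the same level.

### S2.1. The support

Let $h_t$ be proportional to $2^{-t/d}$, with $\sum_{t\ge1}h_t=1/2$. Take orthonormal vectors in $\mathcal X$ indexed by the cells and by the pairs $(Q,g)$, and define
$$x(\omega)=\sum_{t\ge1}h_te_{[\omega]_t}+\sum_{j=0}^J\frac{h_{T_j}}{|\mathcal G_j|^{1/2}}\sum_{g\in\mathcal G_j}g(\omega)\,e_{[\omega]_{S_j},g}. \tag{S.3}$$
The $j$th term of the second sum has norm at most $h_{T_j}$ and depends only on the first $T_j$ letters. Hence $x(\omega)\in\mathbb B$. If $\omega$ and $\omega'$ first differ at position $t$, then
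$$h_t/2\le\|x(\omega)-x(\omega')\|\le C_dh_t. \tag{S.4}$$
It follows that $X=x(\omega)$ satisfies (T1), with a constant depending only on $d$, whenever $\omega$ has a $\mathbb U$-density with values in $[1/3,3]$. Observing $X$ is equivalent to observing $\omega$.

Put $\beta_p=\{\bar p(1+\epsilon)+(2-\bar p)(1-2\gamma)\}/d$. By (2.2),
$$\beta_p+\beta_q=\gamma+s\epsilon/d. \tag{S.5}$$

**Lemma 3.** *If $|v_{Q,g}|\le1$ for all $(Q,g)$, there is a function $a$ such that*
$$a(x(\omega))=\sum_{Q,g}v_{Q,g}\mathbf 1_Q(\omega)g(\omega),\qquad\|a\|_{C^p}\le(\log n)^Cn^{\beta_p}.$$
*If $p\ge2$, it can be taken to be a quadratic form.*

*Proof.* We treat each level $j$ separately. Put $R=h_{S_j}$ and $w_Q=|\mathcal G_j|^{-1/2}\sum_gv_{Q,g}e_{Q,g}$. These vectors are orthogonal and have norm at most one. The contribution of level $j$ is $|\mathcal G_j|h_{T_j}^{-1}\langle x(\omega),w_{[\omega]_{S_j}}\rangle$. Since $h_{T_j}^{-1}R^{1-\bar p}\le Cn^{\beta_p}$, it suffices to extend this inner product to a function with $C^p$ norm at most $CR^{1-\bar p}$.

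For $p\ge2$, use $R^{-1}\sum_Q\langle x,e_Q\rangle\langle x,w_Q\rangle$. By the Cauchy–Schwarz and Bessel inequalities, this quadratic form is bounded by $R^{-1}\|x\|^2$.

For $p\le2$, choose $x_Q\in x(Q)$ and a smooth function $\chi$ equal to one on $[0,C_d^2]$ and to zero beyond $4C_d^2$. Use
$$\sum_Q\chi\big(\|x-x_Q\|^2/R^2\big)\langle x,w_Q\rangle. \tag{S.6}$$
This has the required values, because $\langle x(\omega),w_Q\rangle=0$ for $\omega\notin Q$. By (S.4), at most $C$ of the cutoffs are active near any point. Also $|\langle x_Q,w_Q\rangle|\le h_{T_j}\le R$. The derivative of order $i\le2$ of (S.6) is therefore bounded everywhere by $CR^{1-i}$, which gives the required norm. ∎

**Remark 2.** For $p,q\le2$, a polylogarithmic number of coordinates is enough. Replace the first sum in (S.3) by $\sum_th_t\omega^te_{t\bmod M}$, where $\omega^t$ is the $t$th letter and $M=\lceil2d\rceil$. Since $h_{t+M}\le h_t/4$, (S.4) still holds. Next, identify $e_{Q,g}$ with $e_{Q',g}$ when $Q$ and $Q'$ have the same level and their defining prefixes end in the same $M'$ letters. This does not affect (S.4). If $M'=M'(d)$ is large and $Q\ne Q'$ are identified, the cutoff of $Q$ vanishes on $x(Q')$. Hence (S.6) still has the required values and norm.

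### S2.2. Sparse samples

Let $\boldsymbol\omega=(\omega_1,\dots,\omega_n)$. For a block $Q$ of level $0$, let $I_Q=\{i:\omega_i\in Q\}$. For a block of level $j\ge1$, let $I_Q$ consist of those $i$ for which $\omega_i\in Q$ and $\omega_i$ shares its $T_{j-1}$-cell with another sample point. We call $\boldsymbol\omega$ *sparse* if $|I_Q|\le k$ for every block.

**Lemma 4.** *An i.i.d. sample from a $\mathbb U$-density bounded by $3$ is sparse with probability $1-O(1/n)$.*

*Proof.* There are $O(n^2)$ blocks. A given $T_0$-cell contains more than $k_0$ points with probability at most $(3n^{-\epsilon})^{k_0}=O(n^{-3})$. Suppose that no $T_0$-cell does, and that $|I_Q|>k_0^2$ for a block of level $j\ge1$. Then $Q$ contains $k_0$ disjoint pairs of points, each pair lying in one $T_{j-1}$-cell. For a given $Q$, this has probability at most
$$\big(9n^22^{-S_j-T_{j-1}}\big)^{k_0}\le(9n^{-\epsilon})^{k_0}=O(n^{-3}).\qquad∎$$

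Fix a block $Q$ of level $j$. The *cost* of a function $F$ on sparse samples is the infimum of $\sum_\nu|a_\nu|$ over all finite representations
$$F(\boldsymbol\omega)=\sum_\nu a_\nu\prod_{i\in I_Q}\vartheta_\nu(\omega_i),\qquad\vartheta_\nu:\Omega\to[-1,1]\text{ measurable}.$$
Cost is subadditive and submultiplicative. We need three elementary facts.

**(F1)** Let $P$ be a polynomial of degree at most $k$ and let $0<z_0\le1$. By Lagrange interpolation, $P(1)$ and $P'(0)$ are linear combinations of the values $P(iz_0/k)$, $0\le i\le k$. The coefficients do not depend on $P$ and are bounded by $Cz_0^{-k}$.

**(F2)** If $|\vartheta|\le1$, then $\sum_{i\in I_Q}\vartheta(\omega_i)$ has cost at most $C$. Indeed, it equals $P'(0)$ for $P(z)=\prod_{i\in I_Q}(1-z+z\vartheta(\omega_i))-\prod_{i\in I_Q}(1-z)$.

**(F3)** Any function on $\{0,\dots,k\}$ that is bounded by a constant is a polynomial of degree at most $k$ with bounded coefficients.

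For a sparse sample and $i\in I_Q$, consider the positions $t\le T_j$ at which $\omega_i$ first differs from some $\omega_{i'}$ with $i'\in I_Q$. There are fewer than $k$ of them. Let $g_i\in\mathcal G_j$ be the pattern prescribing the letters of $\omega_i$ at these positions. For $i,i'\in I_Q$,
$$g_i=g_{i'}\ \text{ if }[\omega_i]_{T_j}=[\omega_{i'}]_{T_j},\qquad g_i(\omega_{i'})=0\ \text{ otherwise}. \tag{S.7}$$
Put $N_{Q,g}=\#\{i\in I_Q:g_i=g\}$. Then $N_{Q,g_i}$ is the number of sample points in $[\omega_i]_{T_j}$.

**Lemma 5.** *The cost of $N_{Q,g}$ is polylogarithmic.*

*Proof.* Let $E_t(i)=\#\{i'\in I_Q:[\omega_{i'}]_t=[\omega_i]_t\}$, and let $\mathcal T$ be the set of positions of $g$. We have $g_i=g$ exactly when $g(\omega_i)=1$ and
$$E_{t-1}(i)-E_t(i)>0\ \text{ for all }t\in\mathcal T,\qquad\sum_{t\le T_j,\ t\notin\mathcal T}\big(E_{t-1}(i)-E_t(i)\big)=0.$$
These conditions involve at most $k$ quantities, each with values in $\{0,\dots,k\}$. By (F3), $N_{Q,g}$ is a linear combination of terms
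$$\sum_{i\in I_Q}g(\omega_i)\prod_{l=1}^{l_0}E_{t_l}(i),\qquad l_0\le k^2,$$
whose absolute coefficients sum to at most $CT_j^{k^2}$.

Let $\varsigma_1,\dots,\varsigma_{l_0}$ be independent random functions, where $\varsigma_l$ assigns independent uniform signs to the $t_l$-cells. The displayed term is the expectation of
$$\Big(\sum_{i\in I_Q}g(\omega_i)\prod_l\varsigma_l(\omega_i)\Big)\prod_l\sum_{i'\in I_Q}\varsigma_l(\omega_{i'}).$$
This expectation is a finite average, so its cost is at most $C$ by (F2). ∎

### S2.3. Prescribing a posterior mean

The next lemma provides a random variable that is drawn before the sample and has a prescribed posterior mean. That mean ignores all the points of $Q$ outside $I_Q$, however many there are.

**Lemma 6.** *Let $F$ have cost at most $\Lambda_0\ge1$ for the block $Q$, and let $0<\eta\le1/2$. There is a random pair $(f,\Psi)$, taking countably many values, such that $f:\Omega\to[1-\eta,1+\eta]$ equals one outside $Q$, $|\Psi|\le C\eta^{-C}\Lambda_0$, and*
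$$\mathbb E\Big[\Psi\prod_{i=1}^nf(\omega_i)\Big]=F(\boldsymbol\omega)\,\mathbb E\Big[\prod_{i=1}^nf(\omega_i)\Big]\quad\text{for every sparse }\boldsymbol\omega.$$

*Proof.* Call a finitely supported law $\rho$ of $f$ *admissible* if $|f-1|\le\eta$ and $f=1$ outside $Q$. For $j\ge1$, we also require that $\mathbb E_\rho f\equiv1$ and that the restrictions of $f$ to different $T_{j-1}$-cells be independent. For an admissible law,
$$\Theta_\rho(\boldsymbol\omega):=\mathbb E_\rho\prod_{i=1}^nf(\omega_i)=2^{|I_Q|}\,\mathbb E_\rho\prod_{i\in I_Q}\frac{f(\omega_i)}2.$$
By (F2) and (F3), $\Theta_\rho$ has cost at most $C$.

*Step 1.* We show that, for $|\vartheta|\le1$, the product $\prod_{i\in I_Q}\vartheta(\omega_i)$ is a finite linear combination of functions $\Theta_\rho$ whose absolute coefficients sum to at most $C\eta^{-C}$.

For $j=0$, take $f=1+z(\vartheta-1)$ on $Q$, with $0\le z\le\eta/2$, and apply (F1).

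For $j\ge1$, consider the grid of points
$$(a,a')=\Big(1+\frac{i\eta}{2k},\frac{i'\eta}{2k}\Big),\qquad|i|,|i'|\le k.$$
Lagrange interpolation gives a signed measure $\zeta_1$ on this grid, of total variation at most $C\eta^{-2k}$, with the following moments. The monomials $1,a,(a')^2,\dots,(a')^k$ have integral one, and all other monomials of degree at most $k$ have integral zero. Consequently,
$$\int\prod_{i=1}^l\big(a+a'\vartheta(\omega_i)\big)\,d\zeta_1=\begin{cases}1,&l\le1,\\ \prod_{i=1}^l\vartheta(\omega_i),&2\le l\le k.\end{cases}$$

Let $\zeta_0$ be uniform on the grid. For $0\le z\le c_0\eta^{2k}$, the measure $(1-z)\zeta_0+z\zeta_1$ is a probability with mean $(1,0)$. Draw $(a,a')$ from it independently on each $T_{j-1}$-cell of $Q$, and put $f=a+a'\vartheta$ there. This law is admissible. Its function $\Theta_\rho$ is a product of factors affine in $z$, one for each cell holding at least two points. It is therefore a polynomial in $z$ of degree at most $k$, whose value at $z=1$ is $\prod_{i\in I_Q}\vartheta(\omega_i)$. Now apply (F1).

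*Step 2.* The function $F\Theta_\rho$ has cost at most $C\Lambda_0$. By Step 1, for every admissible $\rho$ there is a finite expansion
$$F\Theta_\rho=\sum_{\rho'}\tau(\rho,\rho')\Theta_{\rho'},\qquad\sum_{\rho'}|\tau(\rho,\rho')|\le\Lambda_*:=C\eta^{-C}\Lambda_0.$$
Regard $\tau$ and its entrywise absolute value $|\tau|$ as matrices acting on measures from the right. Let $w_0$ be a unit mass at any admissible law. Let $w$ be the probability measure proportional to
$$\sum_{l\ge0}(2\Lambda_*)^{-l}\,w_0|\tau|^l.$$
This series has finite mass and countable support, and $w|\tau|\le2\Lambda_*w$.

Draw $\rho$ from $w$, draw $f$ from $\rho$, and put $\Psi=(w\tau)(\rho)/w(\rho)$. Then $|\Psi|\le2\Lambda_*$ and
$$\mathbb E\Big[\Psi\prod_if(\omega_i)\Big]=\sum_{\rho'}(w\tau)(\rho')\Theta_{\rho'}=F\sum_\rho w(\rho)\Theta_\rho.\qquad∎$$

## S3. The prior

Attach a standard normal *source* $G_{Q,g}$ to each pair $(Q,g)$, independently. We will draw coefficients $v_{Q,g}$ which, given the sample, satisfy with high probability
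$$v_{Q,g}=\mathbf 1\{N_{Q,g}>0\}\Big(\frac{G_{Q,g}}{\sqrt{N_{Q,g}}}-\sum_{Q',g'}\frac{N_{Q,g,g'}}{N_{Q,g}}\,v_{Q',g'}\Big)+\zeta_{Q,g}. \tag{S.8}$$
The sum runs over the pairs $(Q',g')$ of higher level with $Q'\supset Q$, and $N_{Q,g,g'}=\sum_{i\in I_Q}g(\omega_i)g'(\omega_i)$. The noises $\zeta_{Q,g}$ will be independent of the sources.

### S3.1. Construction

Split the first term of (S.8) according to the values of the counts. It becomes a sum of products $F_\iota u_\iota$ of the two forms
$$\mathbf 1\{N_{Q,g}=a\}\cdot\frac{G_{Q,g}}{\sqrt a},\qquad\mathbf 1\{N_{Q,g}=a,\ N_{Q,g,g'}=a'\}\cdot\Big(-\frac{a'}av_{Q',g'}\Big),$$
with $1\le a'\le a\le k$. We call each index $\iota$ a *gate* of $(Q,g)$, with indicator $F_\iota$ and input $u_\iota$. By Lemma 5, (F2) and (F3), every $F_\iota$ has polylogarithmic cost.

We use two copies of the system of gates. One has sources $G$ and coefficients $v$, and the other has sources $G'$ and coefficients $v'$. The pairs $(G_{Q,g},G'_{Q,g})$ are independent standard bivariate normal vectors with correlation $\varrho$.

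Let $\Lambda$ be a polylogarithmic bound on the number of gates whose block contains a given word. Apply Lemma 6 to each $F_\iota$ with $\eta=1/(\Lambda\log n)$. This gives laws of pairs $(f_\iota,\Psi_\iota)$ with a common polylogarithmic bound $|\Psi_\iota|\le\Lambda_1$, where $\Lambda_1\ge1$. The product $f=\prod_\iota f_\iota$ equals $1+O(1/\log n)$ uniformly. Define the polylogarithmic numbers
$$M_{J+1}=\log^2n,\qquad\sigma_j=4\Lambda_1M_{j+1},\qquad M_j=\Lambda\sigma_j\log^2n,$$
and let $\lambda_j(y)=e^{-|y|/\sigma_j}/(2\sigma_j)$.

Fix a base law $\mathbb V$ whose $\mathbb U$-density takes values in $[1/2,2]$. The prior is generated as follows.

1. Draw all the pairs $(f_\iota,\Psi_\iota)$ from their product law, reweighted in proportion to $(\int f\,d\mathbb V)^n$. The law of $\omega$ is $f\,d\mathbb V/\int f\,d\mathbb V$.
2. Draw the sources independently of step 1.
3. Proceed through the levels $j=J,\dots,0$. For a gate of level $j$, let $\tilde u_\iota$ be its input clipped to $[-M_{j+1},M_{j+1}]$. Draw an output $y_\iota$ with density
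$$\lambda_j(y)+\Psi_\iota\big(\lambda_j(y-\tilde u_\iota)-\lambda_j(y)\big). \tag{S.9}$$
Each coefficient is the sum of the outputs of its gates.

None of these steps uses the sample. Since $|\tilde u_\iota|/\sigma_j\le1/(4\Lambda_1)$, the function (S.9) lies between $\lambda_j/2$ and $3\lambda_j/2$. It integrates to one, so it is a density.

Let $\mathcal B$ be the event that all sources are bounded by $\log^2n$ and all outputs of level $j$ are bounded by $\sigma_j\log^2n$, for every $j$. There are polynomially many gates, so $\mathbb P(\mathcal B)\to1$. On $\mathcal B$, the coefficients of level $j$ are bounded by $M_j$ and no input is clipped.

Put $A=n^{-\beta_p-\epsilon}$ and $B=n^{-\beta_q-\epsilon}$. On $\mathcal B$, use Lemma 3, after rescaling, to obtain $m$ from the coefficients $Av$ and $\mu$ from $Bv'$. Outside $\mathcal B$, put $m=\mu=0$. By Lemma 3 and (S.5),
$$\|m\|_{C^p},\ \|\mu\|_{C^q}\le n^{-\epsilon/2},\qquad n^{-\gamma-3\epsilon}\le AB\le n^{-\gamma}. \tag{S.10}$$

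### S3.2. The posterior

Let $P_j$ be the orthogonal projection of $\mathbb R^n$ that averages over sample points in the same $T_j$-cell, and put $P_{-1}=0$.

**Proposition 2.** *Given a sparse sample, there are random vectors $\xi,\xi',\psi,\psi'$ such that, on $\mathcal B$,*
$$(m(X_i))_{i\le n}=A(\xi+\psi),\qquad(\mu(X_i))_{i\le n}=B(\xi'+\psi').$$
*Given the sample, $(\xi,\xi')$ is centered Gaussian, with covariances $P_J$ and cross-covariance $\varrho P_J$. It is conditionally independent of $(\psi,\psi')$, whose conditional law does not depend on the law of the sources.*

*Proof.* The reweighting in step 1 cancels the normalizing constant of the likelihood. Take as reference the product of the unweighted laws of the $(f_\iota,\Psi_\iota)$, the law of the sources, Lebesgue measure for the outputs, and $\mathbb V^n$. The joint density of all the variables is then a constant times
$$\prod_\iota\Big[\prod_{i=1}^nf_\iota(\omega_i)\Big]\Big[\lambda_j(y_\iota)+\Psi_\iota\big(\lambda_j(y_\iota-\tilde u_\iota)-\lambda_j(y_\iota)\big)\Big],$$
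where $j$ is the level of $\iota$.

The inputs depend only on the sources and the outputs. We can therefore integrate out each pair $(f_\iota,\Psi_\iota)$ separately. Since $F_\iota\in\{0,1\}$, Lemma 6 shows that the result is a function of $\boldsymbol\omega$ times
$$\prod_\iota\lambda_j\big(y_\iota-F_\iota(\boldsymbol\omega)\tilde u_\iota\big).$$
The change of variables $\zeta_\iota=y_\iota-F_\iota\tilde u_\iota$ is triangular. Hence, given the sample, the sources keep their prior law, and the $\zeta_\iota$ are independent Laplace variables, independent of the sources. Let $\zeta_{Q,g}$ be the sum of the $\zeta_\iota$ over the gates of $(Q,g)$. Then (S.8) holds on $\mathcal B$.

Let $\mathbf v_j\in\mathbb R^n$ be the contribution of level $j$ to $\mathbf v=(m(X_i)/A)_{i\le n}$. Let $Q$ have level $j$ and let $i\in I_Q$. By (S.7), $g_i$ is the only pattern with $N_{Q,g}>0$ and $g(\omega_i)=1$. Moreover, $N_{Q,g_i,g'}/N_{Q,g_i}$ is the average of $g'$ over the sample points in $[\omega_i]_{T_j}$. Thus (S.8) gives
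$$\Big(\mathbf v_j+P_j\sum_{l>j}\mathbf v_l\Big)(i)=\xi_j(i)+\psi_j(i), \tag{S.11}$$
where
$$\xi_j(i)=\frac{G_{Q,g_i}}{\sqrt{N_{Q,g_i}}},\qquad\psi_j(i)=\sum_gg(\omega_i)\zeta_{Q,g}.$$
Set $\xi_j(i)=\psi_j(i)=0$ for all other indices.

Put $\Pi_j=P_j-P_{j-1}$. At level $0$ every index lies in some $I_Q$. At level $j\ge1$, an index outside all the $I_Q$ is alone in its $T_{j-1}$-cell, so the corresponding column of $\Pi_j$ vanishes. Also $\Pi_j\mathbf v_l=0$ for $l<j$, because $P_l\mathbf v_l=\mathbf v_l$. By (S.11), $\Pi_j\mathbf v=\Pi_j(\xi_j+\psi_j)$. Summing over $j$,
$$\mathbf v=P_J\mathbf v=\sum_j\Pi_j\xi_j+\sum_j\Pi_j\psi_j=:\xi+\psi.$$
The vectors $\xi_j$ are independent. On the indices in the sets $I_Q$ of level $j$, the covariance of $\xi_j$ agrees with $P_j$. Hence $\xi$ has covariance $\sum_j\Pi_j=P_J$. The second copy applies the same linear map to $G'$, which gives the cross-covariance. ∎

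## S4. Proofs of the lower bounds

Let $\mathbb M(\varrho,\delta,\sigma^2)$ be the law of $n$ observations under the above prior and the model
$$W=\mu(X)+\mathcal E_1,\qquad Y=m(X)+\delta\mathcal E_1+\sigma\mathcal E_2. \tag{S.12}$$
Here $\mathcal E_1$ and $\mathcal E_2$ are independent standard normal variables, independent of $X$. In this model $\theta(X)=\delta$, and $\mathcal H_0$ holds when $\delta=0$. Conditions (T1)–(T3) hold if $\delta^2+\sigma^2\le3$ and $L$ exceeds a constant depending only on $d$.

**Proposition 3.** *Uniformly over $\mathbb V$, $\sigma^2\ge1$ and $-1\le\varrho\le\varrho+\delta/(AB)\le1$,*
$$\operatorname{TV}\Big(\mathbb M(\varrho,\delta,\sigma^2),\ \mathbb M\big(\varrho+\delta/(AB),\,0,\,\sigma^2+\delta^2\big)\Big)\to0.$$

*Proof.* The law of $\boldsymbol\omega$ is the same in both mixtures. By Lemma 4 and $\mathbb P(\mathcal B)\to1$, we may restrict attention to sparse samples and replace the regression values by $A(\xi+\psi)$ and $B(\xi'+\psi')$. This changes the distance by $o(1)$. We do not condition on $\mathcal B$.

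Condition on $(\boldsymbol\omega,\psi,\psi')$, which has the same law in both cases. The vector of the $Y_i$ and $W_i$ is then Gaussian, with the same mean in both cases. Its two covariance matrices $\Sigma_0,\Sigma_1$ dominate $I/2$ and have the same diagonal blocks. Their off-diagonal blocks are $\varrho ABP_J+\delta I$ and $(\varrho AB+\delta)P_J$.

With $\Delta=\Sigma_0-\Sigma_1$, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le2\|\Delta\|_F^2=4\delta^2\operatorname{tr}(I-P_J).$$
The last trace is at most the number of pairs sharing a $T_J$-cell. Its expectation is thus at most $3n^22^{-T_J}\le3n^{2\gamma-\epsilon}$. Since $\delta\le2AB\le2n^{-\gamma}$, Pinsker's inequality concludes the proof. ∎

**Proof of Theorem 2.** Apply Proposition 3 with $\mathbb V=\mathbb U$, $\varrho=0$, $\sigma=1$ and $\delta=AB$. By (S.10), $\delta\ge n^{-\gamma'}$. Claims (1) and (2) follow from the bound on $f$ and from Lemma 3. The final claim follows from Remark 2. ∎

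Corollary 1 follows at once from Theorems 1 and 2, because $2\alpha<1$.

**Proof of Corollary 2.** For the upper bound, apply Theorem 1 with $W=Y$, $q=p$ and $2L$ in place of $L$.

For the lower bound, take $q=p$ and use a single copy of the gates. Compare standard normal sources and $N(0,1)$ errors with zero sources and $N(0,1+A^2)$ errors. The proof of Proposition 2 also applies in the second case, with $\xi=0$. The conditional covariance matrices are $I+A^2P_J$ and $(1+A^2)I$. As in Proposition 3, the distance between the mixtures tends to zero. The two variances differ by $A^2\ge n^{-\gamma'}$, so the minimax root mean square error is at least $c_0n^{-\gamma'}$. ∎

**Proof of Theorem 3-(2).** We superpose the construction along a sparse sequence of sample sizes. This is a standard device for lower bounds at a fixed law; see Antos, Györfi and Kohler (2000) and, for conditional independence, Sutherland (2026).

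Take $n_1$ large and $n_{\nu+1}\ge\exp(n_\nu^2)$. In (S.3), include the second sum for every $n_\nu$, with new orthonormal vectors each time. All the depths $T_j$ are distinct, so (S.4) and Lemma 3 remain valid.

Starting from $\mathbb V_0=\mathbb U$, generate stage $\nu$ as in Section S3.1, with sample size $n_\nu$, base law $\mathbb V_{\nu-1}$ and a correlation $\varrho_\nu$ drawn uniformly from $[-1/2,1/2]$. Denote the resulting design law by $\mathbb V_\nu$ and the resulting functions by $m_\nu$ and $\mu_\nu$. Since $d\mathbb V_\nu/d\mathbb V_{\nu-1}=1+O(1/\log n_\nu)$, the $\mathbb U$-densities stay in $[1/2,2]$ and converge uniformly.

Use their limit as the design law, and put $m=\sum_\nu m_\nu$ and $\mu=\sum_\nu\mu_\nu$. These series converge by (S.10). Draw $\sigma^2$ uniformly from $[1,2]$, independently of everything else. This defines a single prior on the ingredients of (S.12), which does not depend on $n$.

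Every such model satisfies (T1). It also satisfies (T4) for $0\le\delta\le1$. Indeed, $b(x,z')$ is the product of a Gaussian function of $\|x-x'\|$ and a Gaussian function of $\mu(x)-w'$, so its $C^q$ norm is bounded uniformly in $z'$.

Now let $n=n_\nu$ and $\delta=n^{-\gamma'}$. Deleting the stages after $\nu$ changes the law of the sample, in total variation, by at most
$$Cn_\nu\big(1/\log n_{\nu+1}+n_{\nu+1}^{-\epsilon/2}\big)=o(1).$$
Condition on the stages before $\nu$ and subtract their functions from the data. By Proposition 3, the alternative with parameters $(\varrho_\nu,\sigma^2)$ is within $o(1)$ of the null with parameters $(\varrho_\nu+\delta/(AB),\sigma^2+\delta^2)$. By (S.10), this shift tends to zero, so it changes the uniform law of $(\varrho_\nu,\sigma^2)$ by $o(1)$.

The prior averages of the power and of the null rejection probability of $\phi_{n_\nu}$ therefore differ by $o(1)$. By the reverse Fatou lemma, the latter average has upper limit at most $\alpha$. By Fatou's lemma, the lower limit of the power has prior average at most $\alpha$. Hence it is at most $\alpha$ for some fixed model. ∎
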